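# SEQUENTIAL ALGORITHMS VERSUS INDIVIDUALLY BEST NODES FOR ARBITRARY COMPACT CONVEX CLASSES OF FUNCTIONS

Claude

*Autonomous unpublished manuscript*

***Summary.*** To recover a function with a guaranteed error, one needs at least as many values as if the nodes were chosen with full knowledge of the function. We show that on every compact convex class of continuous functions this bound is nearly attained, once it is maximized over the class or over a neighbourhood of the unknown function. Only measurements are counted, not computation. For exact measurements and random nodes, nothing is lost in integration. In $L_p$, with the error measured between upper and lower envelopes, the loss per halving of the error is a factor of order $p$, or a logarithm for $p=\infty$. Both factors are necessary. The main result is a deterministic algorithm for the uniform norm. It shows that, on every closed convex subset of a Hölder ball on a cube, optimal sequential algorithms and the individually best nodes have the same worst case exponent, provided both must tolerate measurement errors of nearly the order of the required accuracy. An example shows that the deterministic estimate fails without such stability.

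**1. Definitions. Preliminaries.** Let $T$ be a compact metric space, possibly finite, and $\nu$ a Borel probability measure on $T$. Let $K$ be a compact convex subset of $C(T)$ with more than one element. The class $K$ is known, and a function $x\in K$ is to be recovered. A measurement at a node $u\in T$ returns a number $c$ with $|c-x(u)|\le\delta$. It is exact if $\delta=0$.

A passive algorithm fixes its nodes in advance, while a sequential one may use earlier results. Either may use random choices. The cost of an algorithm is its number of measurements.

For a nonempty compact $Q\subset K$ put

$$w_Q(u)=\max_{y\in Q}y(u)-\min_{y\in Q}y(u),\qquad E_p(Q)=\|w_Q\|_p ,$$

where $\|\cdot\|_p$ is the norm of $L_p(\nu)$ for $1\le p<\infty$ and the maximum norm for $p=\infty$. For a continuous linear functional $I$, such as an integral, let $E_I(Q)$ be the length of the interval $I(Q)$. The *error* of an algorithm is the value of $E_p$, or $E_I$, on the set of all elements of $K$ compatible with its data.

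Remark 1. $E_\infty(Q)$ is the diameter of $Q$, that is, twice the error of the best uniform reconstruction. For $p<\infty$, $E_p(Q)$ is at least the $L_p$ diameter and may be larger. The error is guaranteed even when the nodes are random. We do not consider Monte Carlo estimates that are only probably correct.

For a finite set of nodes $t\subset T$ define the section

$$s(t,x,\delta)=\{y\in K:\ |y(u)-x(u)|\le\delta \text{ for } u\in t\},\qquad s(t,x)=s(t,x,0).$$

The number of *individually best nodes* for $x$, and its local maximum, are

$$n_p(x,\varepsilon,\delta)=\min\{|t|:\ E_p(s(t,x,\delta))\le\varepsilon\}, \tag{1}$$

$$n_p^*(x,R,\varepsilon,\delta)=\max\{n_p(y,\varepsilon,\delta):\ y\in K,\ \|y-x\|_p\le R\}. \tag{2}$$

Call $T_0\subset T$ an $\eta$-*grid* if for every $u\in T$ there is $u'\in T_0$ with $|y(u)-y(u')|\le\eta$ for all $y\in K$. Let $m(\eta)$ be the least size of an $\eta$-grid. It is finite by equicontinuity. For $\varepsilon>2\delta$ the numbers (1) are at most $m(\varepsilon/2-\delta)$, and for $\varepsilon<E_p(K)$ they are positive. If $K$ lies in a Hölder ball on a cube, then

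$$\ln m(\eta)=O(\ln(1/\eta)),\qquad \eta\to0. \tag{3}$$

Proposition 1. (a) *An algorithm which receives the true values of $x$ makes at least $n_p(x,\varepsilon,\delta)$ measurements before its error is at most $\varepsilon$.*

(b) *Let $F=E_I$, or let $F(Q)=\int w_Q\,d\mu$ with a finite positive Borel measure $\mu$. Then $y\mapsto F(s(t,y))$ is concave and upper semicontinuous on $K$.*

(c) *For $0<\lambda\le1$ one has $n_p^*(x,R,\varepsilon,\delta)\le n_p^*(x,\lambda R,\lambda\varepsilon,\lambda\delta)$.*

Proof. In (a) the compatible set is $s(t,x,\delta)$, where $t$ is the set of nodes used. Next, convexity of $K$ gives

$$(1-\lambda)s(t,x,\delta')+\lambda s(t,y,\delta)\subset s\big(t,(1-\lambda)x+\lambda y,(1-\lambda)\delta'+\lambda\delta\big). \tag{4}$$

Widths add when sets are added, so concavity follows. If $y_i\to y$, then by compactness $s(t,y_i)$ eventually lies in any given neighbourhood of $s(t,y)$. This gives semicontinuity. Finally, (4) with $\delta'=0$ yields $n_p(y,\varepsilon,\delta)\le n_p(x+\lambda(y-x),\lambda\varepsilon,\lambda\delta)$, which proves (c). ∎

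By (a), the number (2) is a lower bound for the largest cost of *any* algorithm near $x$. Our question is whether it is also, nearly, an upper bound.

The question comes from Sonnevend [1]. For classes of convex functions he observed that, in most of the cases he treated, his algorithms reach the order of the largest individually best error in the class. He also asked whether one infinitely continuable algorithm can follow the individually best error of each function. We show that the first phenomenon extends to general convex classes. The second extends as well if (1) is replaced by (2), and in this generality the replacement is necessary (Example 2). We do not settle his question in its literal form for convex functions.

For symmetric convex classes the central section is the largest, and passive algorithms suffice [2, 3]. Without symmetry, good sequential algorithms have been constructed for particular classes, such as convex or monotone functions [1, 4–6]. Bounds adapted to each univariate convex function, under random noise, are in [7].

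For general convex classes, Novak [8] related sequential errors to local Gelfand widths, which give lower bounds. Krieg, Novak and Ullrich [9, 10] compare sequential with passive algorithms. For linear measurements they show that the optimal passive error with $2N-1$ measurements is at most $27N$ times the optimal sequential error with $N$. Such comparisons determine the sequential error only up to a power of $N$.

In learning theory, Hegedüs [11] bounds the number of queries by the *product* of a certificate size and the logarithm of the size of the class. Here each factor may be about as large as the number $n$ in (2). The case $J=1$ of Theorem 3 is a bound of that quadratic kind. Larger $J$ make it almost linear in $n$.

**2. Optimal Passive $N$-step Algorithms with Random Nodes.** For the integration of univariate convex functions, [1, Theorem 1] exhibits a saddle point formed by a set of nodes and a parabola. With random nodes, the resulting equality of errors holds on every class.

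Theorem 1. *Let $F$ be as in Proposition* 1(b), *and let $Q\subset K$ be nonempty, compact and convex. For every $N$,*

$$\inf_\pi\ \sup_{y\in Q}\ \sum_t\pi(t)F(s(t,y))=\sup_{y\in Q}\ \inf_{|t|\le N}F(s(t,y)), \tag{5}$$

*where $\pi$ runs over the finitely supported probability distributions on sets of at most $N$ nodes.*

Proof. This is the classical minimax argument, cf. [12]. The inequality $\ge$ is clear. Let $e$ exceed the right side. The relatively open sets $\{y\in Q: F(s(t,y))<e\}$, $|t|\le N$, cover $Q$. Choose a finite subcover, given by $t^1,\dots,t^l$. By concavity, the set

$$\{z\in\mathbb R^l:\ \text{there is } y\in Q \text{ with } z_i\le F(s(t^i,y)) \text{ for all } i\}$$

is convex, and it misses $[e,\infty)^l$. A separating functional has nonnegative coefficients. Normalized to have sum one, they give a distribution $\pi$ with $\sum_i\pi(t^i)F(s(t^i,y))\le e$ on $Q$. ∎

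Thus for $E_I$ and $E_1$, sequential algorithms cannot improve on the worst case expected error of passive random nodes.

**3. Sequential Methods with Random Nodes.** In this section the measurements are exact. We apply Theorem 1 repeatedly, weighting the points where $x$ is still uncertain. Shrinking the region of uncertainty by random samples is a familiar device in active learning, see [13].

Algorithm 1. Put $R_i=2^{-i}E_p(K)$. At the start of stage $i=0,1,\dots$ the compatible set $Q$ satisfies $E_p(Q)\le R:=R_i$. Let

$$n=\max_{y\in Q}n_p(y,R/8,0).$$

The stage consists of rounds. In each round, $P$ denotes the current compatible set.

*Case $p<\infty$.* While $X:=E_p(P)>R/2$, draw and measure a set $t$ of at most $n$ nodes from a distribution satisfying

$$\mathbb E\int w_{s(t,y)}\,w_P^{p-1}\,d\nu\le X^{p-1}R/4\qquad\text{for all }y\in Q. \tag{6}$$

*Case $p=\infty$.* Fix a smallest $R/16$-grid $T_0$ and put $A=\{u\in T_0:w_P(u)>3R/8\}$. While $|A|>n$, draw and measure a set $t$ of at most $n$ nodes from a distribution satisfying

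$$\mathbb E\sum_{u\in A}w_{s(t,y)}(u)\le 3R|A|/16\qquad\text{for all }y\in Q. \tag{7}$$

When $|A|\le n$, measure all of $A$ and end the stage.

Theorem 2. *For every $x\in K$ and $k\ge0$, Algorithm* 1 *reaches error at most $R_{k+1}$ after an expected number of exact measurements not exceeding $\sum_{i=0}^k q_in_i$, where $n_i=n_p^*(x,R_i,R_i/8,0)$ and*

$$q_i=p+2\quad(p<\infty),\qquad q_i=3+\log_2^+\frac{m(R_i/16)}{n_i}\quad(p=\infty).$$

Here $\log_2^+=\max(0,\log_2)$. By Proposition 1(c), $n_i\le n_k$ for $i\le k$.

Proof. Each $y\in Q$ has a set $t$ of at most $n$ nodes with $\|w_{s(t,y)}\|_p\le R/8$. For this set the integral in (6) is at most $X^{p-1}R/8$, by Hölder's inequality, and the sum in (7) is at most $R|A|/8$. Hence the required distributions exist by Theorem 1. Also $\|y-x\|_p\le R$ on $Q$, so $n\le n_i$.

Let $\tau$ be the number of rounds in the stage. We shall use the inequality $\sum_{j\ge0}\min(1,2^{a-j})\le a+2$, valid for $a\ge0$.

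Suppose $p<\infty$. The new compatible set $P'=P\cap s(t,x)$ satisfies $w_{P'}^p\le w_{s(t,x)}w_P^{p-1}$. By (6), each round at least halves $X^p$ in conditional expectation. Initially $X\le R$, and the stage continues only while $X>R/2$. Markov's inequality gives $\Pr(\tau>j)\le2^{p-j}$, so $\mathbb E\tau\le p+2$.

Suppose $p=\infty$. By (7), each round at least halves $|A|$ in conditional expectation. Thus $\Pr(\tau>j)\le2^{-j}|T_0|/n$. The expected cost of the stage is at most $n(3+\log_2^+(|T_0|/n))$, which increases with $n$. At the end the width is at most $3R/8$ on $T_0$, hence at most $R/2$ on $T$. ∎

Summing a geometric series gives the exact order for finite $p$.

Corollary 1. *Let $p<\infty$ and $b>0$. Suppose that $n_p(x,\varepsilon,0)\le B\varepsilon^{-b}$ for all $x\in K$ and $\varepsilon>0$. Then Algorithm* 1 *reaches every error $\varepsilon$ at expected cost at most $C_b\,pB\varepsilon^{-b}$, where $C_b$ depends only on $b$.*

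**4. Deterministic Sequential Methods of Uniform Approximation.** Now $p=\infty$. Theorem 2 is false without random choices (Example 3). The algorithms in [1], however, tolerate measurement errors of the same order as their final error. If the individually best nodes have this stability, randomness can be removed. The case to keep in mind below is that of bounded $\kappa$ and $J$ of order $\ln n$.

Theorem 3. *Let $0<3\delta\le\varepsilon<D:=E_\infty(K)$, let $J\ge1$ be an integer, and put*

$$\kappa=\varepsilon/\delta,\qquad L=320\,\kappa J,\qquad R=L\varepsilon,\qquad m=m(\delta/4). \tag{8}$$

*There is a deterministic sequential algorithm which, for every $x\in K$ and all measurement errors bounded by $\delta$, stops with error at most $R/2$ after at most*

$$13\,L^2\,n^{1+1/J}\,\ln(3\kappa Lm)\,\log_2(2D/\varepsilon) \tag{9}$$

*measurements, where $n=n^*_\infty(x,R,\varepsilon,\delta)$.*

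Proof. We keep a finite set of candidates for $x$ and try the best nodes of their mean. Trying them blindly could cost $n$ measurements for each halving of the set of candidates. So we first test, on small subsets of these nodes, whether they are useful for $x$. The later a test fails, the more candidates it eliminates. The tests rest on the following lemma.

For $a\in\mathbb R^t$ write $\langle a,y\rangle=\sum_{v\in t}a(v)y(v)$ and $|a|_1=\sum_{v\in t}|a(v)|$.

Lemma 1. *Let $f\in K$, $t\ne\emptyset$ and $E_\infty(s(t,f,\delta))\le\varepsilon$. For every $u\in T$ there are $a_u^+,a_u^-\in\mathbb R^t$ with $|a_u^\pm|_1\le\kappa$ and*

$$\pm(y(u)-f(u))\le\varepsilon+\langle a_u^\pm,y-f\rangle\qquad\text{for all }y\in K. \tag{10}$$

Indeed, put $\lambda=1/\max(1,\max_t|y-f|/\delta)$. Then $f+\lambda(y-f)\in s(t,f,\delta)$, and so

$$\|y-f\|_\infty\le\varepsilon/\lambda\le\varepsilon+\kappa\max_t|y-f|.$$

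Therefore, for either sign, the convex set

$$\{((y-f)|_t,\ \pm(y-f)(u)-\varepsilon):\ y\in K\}\subset\mathbb R^t\times\mathbb R$$

misses the open convex cone $\{(z,\zeta):\zeta>\kappa\max_t|z|\}$. Some linear functional is nonpositive on the set and positive on the cone. Since $(0,1)$ lies in the cone, we may write it as $\zeta-\langle a,z\rangle$. Positivity on the cone gives $|a|_1\le\kappa$, and the lemma follows.

The next lemma describes one stage of the algorithm.

Lemma 2. *With the parameters* (8), *let $x$ be known to lie in a compact convex set $Q\subset K$ with $E_\infty(Q)\le R$. Let $n\ge1$ be an integer with $n_\infty(y,\varepsilon,\delta)\le n$ for all $y\in Q$. Then a deterministic algorithm reduces the diameter of the compatible part of $Q$ to at most $R/2$, using at most $13L^2n^{1+1/J}\ln(3\kappa Lm)$ measurements with errors bounded by $\delta$.*

We prove it in four steps.

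*Step 1. The candidates.* Fix a $\delta/4$-grid $T_0$ of size $m$. For each $y\in Q$ choose a list $t_y$ of $n$ nodes, with repetitions if needed, such that $E_\infty(s(t_y,y,\delta))\le\varepsilon$. Replace each node by its grid point $u'$. Record $u'$ together with the integer

$$\Big\lfloor 2\big(y(u')-\min_{z\in Q}z(u')\big)/\delta\Big\rfloor .$$

This integer takes at most $2R/\delta+1\le3\kappa L$ values. If $y$ and $z$ have the same record, they differ by at most $\delta/2$ at the recorded points, hence by at most $\delta$ on $t_y$. It follows that $\|y-z\|_\infty\le\varepsilon$. Choosing one function for each record gives an $\varepsilon$-net $V_0\subset Q$ of $Q$ with

$$\ln|V_0|\le n\ln(3\kappa Lm). \tag{11}$$

A *candidate* is an element of $V_0$ that agrees within $2\varepsilon$ with every measurement made so far in this stage. Let $V$ be the current set of candidates. Every compatible $y\in Q$ lies within $\varepsilon$ of a candidate, so $V$ is never empty. Put

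$$A=\{u\in T_0:\ w_V(u)>R/4\}.$$

Both $V$ and $A$ only shrink. We stop when $A=\emptyset$. The compatible part of $Q$ then has diameter at most $R/4+\delta/2+2\varepsilon\le R/2$.

*Step 2. A trial.* While $A\ne\emptyset$ we perform trials. Within a trial, $V$ and $A$ denote the sets at its start. Let $f$ be the arithmetic mean of $V$. By convexity $f\in Q$. Let $t$ be the set of nodes in $t_f$, apply Lemma 1, and define

$$W_u(y)=2\varepsilon+\langle a_u^++a_u^-,y-f\rangle,\qquad W(y)=\frac1{|A|}\sum_{u\in A}W_u(y)=2\varepsilon+\langle a,y-f\rangle .$$

Here $|a|_1\le2\kappa$. Adding the two inequalities (10) shows that $W_u\ge0$ on $K$. Since $W$ is affine,

$$W\ge0\ \text{ on } V,\qquad \frac1{|V|}\sum_{h\in V}W(h)=W(f)=2\varepsilon. \tag{12}$$

We approximate $W$ by functionals involving few nodes. Put

$$\gamma=4\kappa\varepsilon,\qquad r=2n^{1/J},\qquad k_j=\lceil2L^2r^j\rceil\quad(0\le j<J).$$

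If $a\ne0$, consider independent points $v_1,\dots,v_{k_j}$ of $t$ with distribution $|a(\cdot)|/|a|_1$, and set

$$W^{(j)}(y)=2\varepsilon+\frac{|a|_1}{k_j}\sum_{i=1}^{k_j}\operatorname{sign}(a(v_i))\,(y-f)(v_i).$$

Hoeffding's inequality [14] says that a mean of $k$ independent variables with values in $[-B,B]$ deviates from its expectation by more than $\gamma$ with probability at most $2\exp(-k\gamma^2/(2B^2))$. For $h\in V$ it applies with $B=2\kappa R$ and gives

$$\Pr\big(|W^{(j)}(h)-W(h)|>\gamma\big)\le2\exp(-2k_j/L^2)\le2\exp(-4r^j).$$

Averaging over $h\in V$, we can *fix* the points $v_i$ so that

$$X_j:=\{h\in V:\ |W^{(j)}(h)-W(h)|>\gamma\}\quad\text{satisfies}\quad|X_j|\le2\exp(-4r^j)|V|. \tag{13}$$

This choice involves only known objects, so the algorithm is deterministic. If $a=0$, take $W^{(j)}=W$, which involves no nodes.

The trial now runs through the levels $j=0,\dots,J-1$. At level $j$, measure $x$ at the nodes of $W^{(j)}$. Let $c_j$ be the number obtained by substituting the results for the values of $y$ in $W^{(j)}(y)$. *Abandon* the trial if

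$$c_j>(4j+3)\gamma. \tag{14}$$

If no level leads to abandonment, *complete* the trial by measuring all of $t$. Results are reused within a trial, so no trial costs more than $n$ measurements.

Tests of growing length with a slowly moving threshold were used by Grossman and Moshkovitz [15] in their biased coin problem, also for the purpose of removing randomness. We borrow that idea here.

*Step 3. Progress.* Let $V'$ and $A'$ be the sets after the trial. Suppose level $j$ was carried out and $h\in V'$. Then $|c_j-W^{(j)}(h)|\le2\kappa\cdot2\varepsilon=\gamma$. Consequently

$$|c_j-W(h)|\le2\gamma\qquad\text{for }h\in V'\setminus X_j. \tag{15}$$

There are four cases.

(i) *The trial is abandoned at level $0$.* By (14) and (15), each $h\in V'$ either lies in $X_0$ or has $W(h)>\gamma$. By (12), (13) and $\kappa\ge3$,

$$|V'|/|V|\le2e^{-4}+2\varepsilon/\gamma\le2e^{-4}+1/6<e^{-1}.$$

The cost is at most $3L^2$.

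(ii) *It is abandoned at level $j\ge1$.* Level $j-1$ was passed, so $c_j-c_{j-1}>4\gamma$. By (15), $V'\subset X_{j-1}\cup X_j$. Hence

$$|V'|/|V|\le4\exp(-4r^{j-1})\le\exp(-r^{j-1}).$$

The cost is at most $k_0+\dots+k_j\le6L^2r^j$.

(iii) *It is completed and $V'\subset X_{J-1}$.* Then $|V'|/|V|\le\exp(-r^{J-1})$, and the cost is at most $n\le r^J$.

(iv) *It is completed and there is $h\in V'\setminus X_{J-1}$.* The last level was passed, so (15) gives

$$W(h)\le(4J+1)\gamma\le20J\kappa\varepsilon=R/16.$$

The numbers $W_u(h)$, $u\in A$, are nonnegative with mean $W(h)$. At least half of them are therefore at most $R/8$. Any $h',h''\in V'$ differ from $h$ by at most $4\varepsilon$ on $t$. By (10),

$$h'(u)-h''(u)\le2\varepsilon+\langle a_u^+,h'-f\rangle+\langle a_u^-,h''-f\rangle\le W_u(h)+8\kappa\varepsilon .$$

Since $8\kappa\varepsilon\le R/8$, we obtain $|A'|\le|A|/2$.

*Step 4. Counting.* There are at most $1+\log_2m$ trials of type (iv). Each other trial reduces $|V|$ by a factor of at least $e$ and costs at most $6L^2r\ln(|V|/|V'|)$. So the process stops. The logarithms telescope, and by (11) the total cost is at most

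$$n(1+\log_2m)+6L^2r\ln|V_0|\le13L^2n^{1+1/J}\ln(3\kappa Lm).$$

This proves Lemma 2.

To finish the proof of Theorem 3, let $l\ge0$ be the least integer with $2^lR\ge D$. Then $2^l\varepsilon<D$, so $l+1\le\log_2(2D/\varepsilon)$. For $k=l,l-1,\dots,0$ apply Lemma 2 to the current compatible set $Q$, with $(2^kR,2^k\varepsilon,2^k\delta)$ in place of $(R,\varepsilon,\delta)$. In place of $n$ use

$$\max_{y\in Q}n_\infty(y,2^k\varepsilon,2^k\delta).$$

This number is known to the algorithm and is positive. It is at most $n^*_\infty(x,2^kR,2^k\varepsilon,2^k\delta)$, hence at most $n^*_\infty(x,R,\varepsilon,\delta)$ by Proposition 1(c). The parameters $\kappa$ and $L$ are the same at every stage, and the grids have at most $m$ points. Adding the costs gives (9). ∎

Remark 2. For fixed $\kappa$ and $J$ the algorithm is infinitely continuable. One appends further stages, halving the permitted measurement error each time.

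We turn to global errors. Let $N_s(\varepsilon,\delta)$ be the least worst case cost of a deterministic sequential algorithm with uniform error at most $\varepsilon$. Put $\bar n(\varepsilon,\delta)=\max_{x\in K}n_\infty(x,\varepsilon,\delta)$. For either of these functions $N$, define its *stable exponent*

$$\beta[N]=\sup_{\tau>0}\ \limsup_{\varepsilon\to0}\frac{\ln N(\varepsilon,\varepsilon^{1+\tau})}{\ln(1/\varepsilon)} .$$

Corollary 2. *For every compact convex class satisfying* (3),

$$\beta[N_s]=\beta[\bar n]. \tag{16}$$

*If moreover $\bar n(\varepsilon,\varepsilon/\kappa)=O(\varepsilon^{-b})$ for fixed $\kappa\ge3$ and $b>0$, then for some $c>0$, as $R\to0$,*

$$N_s\big(R,\ cR/\ln(1/R)\big)=O\big(R^{-b}\ln^{b+3}(1/R)\big). \tag{17}$$

Proof. Proposition 1(a) gives $\bar n\le N_s$. For the converse fix $\tau>0$, $J$, and $\sigma\in(0,1)$ with $(1+\sigma)/(1-\sigma)<1+\tau$. For small $R$ define $\varepsilon$ by $R=320J\varepsilon^{1-\sigma}$, and put $\delta=\varepsilon^{1+\sigma}$. Then (8) holds and $\delta\ge R^{1+\tau}$. By (3) and (9),

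$$\limsup_{R\to0}\frac{\ln N_s(R,R^{1+\tau})}{\ln(1/R)}\le\frac{2\sigma+(1+1/J)\beta[\bar n]}{1-\sigma}.$$

Letting $\sigma\to0$ and $J\to\infty$ proves (16).

For (17) take $J=\lceil\ln(1/R)\rceil$, $\varepsilon=R/L$ and $\delta=\varepsilon/\kappa$. At stage $k$ we have $n=O((2^k\varepsilon)^{-b})$ and $n^{1/J}=O(1)$. By Lemma 2 that stage costs $O(2^{-kb}R^{-b}\ln^{b+3}(1/R))$. Now sum over $k$. ∎

If arbitrary linear functionals can be measured exactly, neither randomness nor stability is needed. Let $T$ have $m$ points, so that $K\subset\mathbb R^m$ with the maximum norm. The local Gelfand width, cf. [8], here normalized by diameters, is

$$d^n(K)=\sup_{x\in K}\ \inf_{\operatorname{codim}U\le n}E_\infty(K\cap(x+U)),$$

where $U$ runs over linear subspaces. It bounds from below the global error of every sequential algorithm with $n$ linear measurements.

Theorem 4. *Let $K\subset\mathbb R^m$ be compact and convex, let $d^n(K)<\varepsilon$, and put $l=\lceil\log_2(m+1)\rceil$. Then a deterministic sequential algorithm with at most $l(n+l)$ exact linear measurements has error less than $2\varepsilon$.*

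Proof. Let $Q$ be the current compatible set, and suppose that $A=\{u:w_Q(u)\ge2\varepsilon\}$ is nonempty. For $\operatorname{codim}U\le n$ put

$$B_U=\Big\{y\in Q:\ \sum_{u\in A}w_{K\cap(y+U)}(u)\ge\varepsilon|A|\Big\}.$$

The proof of Proposition 1(b) shows that these sets are compact and convex. By hypothesis they have no common point. By Helly's theorem, some $m+1\le2^l$ or fewer of them have no common point.

Split this subfamily into two halves. Their intersections are disjoint compact convex sets. If one is empty, keep that half. Otherwise measure a linear functional strictly separating the two sets. The hyperplane given by the result misses at least one of them. Keep the corresponding half, and intersect its members with the hyperplane.

After at most $l$ such steps we know a single $U$ with $x\notin B_U$. Measure the at most $n$ functionals defining $U$. Fewer than half of the points of $A$ still have width at least $2\varepsilon$. After at most $l$ repetitions $A$ is empty. ∎

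**5. Examples.** The first three examples show which features of the theorems are necessary. The last returns to convex functions.

Example 1 (the factors in Theorem 2). Let $T$ consist of $r$ disjoint chains of $l$ points each. Let $K$ consist of the functions with values in $[0,1]$ that are nondecreasing on each chain. Partition $[0,1]$ into $q$ equal intervals. On each chain, take the first and last points at which $x$ lies in each interval. This shows that

$$n_p(x,1/q,0)\le n_\infty(x,1/q,0)\le2qr.$$

An algorithm with uniform error below $1$ must identify each of the $(l+1)^r$ members with values $0$ and $1$. On these members its answers are binary, so on average it needs at least $r\log_2(l+1)$ measurements, even with random nodes. For fixed $q$, with $n=2qr$ and $m=rl$, this is of order $n\log(m/n)$.

Now take $r=1$, $l=2^p$ with integer $p$, and uniform $\nu$. An error $E_p<1/2$ again forces identification, and so requires at least $p$ measurements on average. Thus both factors $q_i$ have the right order.

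Example 2 (neighbourhoods and convexity). Let $K$ be the simplex with vertices $e_1,\dots,e_m\in\mathbb R^m$. One node determines a vertex, exactly or within $\delta$. Yet any algorithm with uniform error below $1$ needs at least $(m-1)/2$ measurements on average over the vertices. Hence (2) cannot be replaced by (1) in Theorems 2 and 3. The class consisting of the vertices alone shows that convexity cannot be dropped.

Example 3 (stability). Fix integers $M\ge q\ge3$ and put $\delta=q^{-2}$. A function consists of values $v_k$, $1\le k\le M$, and values $z_{i,S}$, where $1\le i\le M$ and $S$ is a nonempty interval in $\{1,\dots,M\}$. Thus $|T|\le2M^3$. Write $v(S)=\sum_{k\in S}v_k$, and define $K$ by

$$v\ge0,\qquad\sum_kv_k\le1,\qquad\frac{v(S)}q\le z_{i,S}\le\frac1q,\qquad\sum_{i,S}\Big(z_{i,S}-\frac{v(S)}q\Big)\le M\delta .$$

Given $(v,z)\in K$, choose $i$ such that $z_{i,S}\le v(S)/q+\delta$ for all $S$. Scan $1,\dots,M$, marking a point whenever the mass since the last mark exceeds $1/q$. There are fewer than $q$ marks, and the unmarked points form at most $q$ intervals, each of mass at most $1/q$.

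Take as nodes the marks and the pairs $(i,S)$ for these intervals. Every $(v',z')$ in the section with tolerance $\delta$ satisfies

$$v'(S)\le qz'_{i,S}\le v(S)+2q\delta\le3/q$$

on each such interval. The width is at most $2\delta$ at the marks, and at most $1/q$ at every $z$-node. Therefore $\bar n(\varepsilon,\delta)\le2q$ for $\varepsilon=3/q$.

Now give a deterministic algorithm the answer $0$ at every $v$-node and $1/q$ at every $z$-node. After at most $M/q$ measurements, both $v=0$ and $v=e_k$, with $k$ unmeasured, fit these answers exactly. To see this, put $z_{i,S}=v(S)/q$ at the unmeasured $z$-nodes. The last sum in the definition of $K$ is then at most $M/q^2$. So the error is still

$$1=\varepsilon^2/(9\delta).$$

Let $M\to\infty$ with $q$ fixed. No deterministic algorithm whose cost is polynomial in $\bar n$, $\varepsilon/\delta$ and $\ln|T|$ can guarantee a smaller error, even with exact measurements. The error in Theorem 3 is $160J\varepsilon^2/\delta$, so for fixed $J$ its order is best possible. The example also shows that Theorem 2 needs random nodes when $p=\infty$. We do not claim that the dependence on $J$, or the powers of the logarithms in (9) and (17), are optimal.

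Example 4 (convex functions). Let $K$ be any closed convex class of convex functions on $T=[0,1]^d$ which are bounded by $1$ and have Lipschitz constant at most $1$. Values may be prescribed on an arbitrary set, as in [1]. To use Corollary 2 we only have to place nodes for a *known* $x$. We adapt the construction of Dudley [16] and Bronshtein and Ivanov [17].

For $z\in\mathbb R^d$ let $u_z$ minimize $x(u)+|u-z|^2/2$ on $T$. The affine function $\ell_z$ with gradient $z-u_z$ and $\ell_z(u_z)=x(u_z)$ supports $x$. Let $Z$ be a $2\sqrt\delta$-net, of size $O(\delta^{-d/2})$, of the points within distance $1$ of $T$.

Suppose $\ell$ supports $x$ at $u$ and has gradient $g$ with $|g|\le1$. For $z\in Z$ nearest to $u+g$,

$$(x-\ell_z)(u)+(x-\ell)(u_z)=(g-z+u_z)\cdot(u-u_z)\le|u+g-z|^2/4\le\delta. \tag{18}$$

Both terms on the left are nonnegative. So the convex bodies $C_z=\{u\in T:(x-\ell_z)(u)\le\delta\}$, $z\in Z$, cover $T$. Let $t$ consist of the points $u_z$ and the centroids $c_z$ of the $C_z$. Take $y\in s(t,x,\delta)$ and $v\in T$.

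For an upper bound, choose a subgradient $g$ of $y$ at $v$ with $|g|\le1$. Let $\ell$ be the supporting function of $x$ with gradient $g$, and take $z$ from (18). Then

$$(y-x)(v)\le(y-\ell)(v)\le(y-\ell)(u_z)\le2\delta .$$

For a lower bound, choose $z$ with $v\in C_z$. By Minkowski's theorem on the centroid, $v'=c_z+(c_z-v)/d$ lies in $C_z$. The convex function $y-\ell_z$ is at least $-\delta$ at $c_z=(v+dv')/(d+1)$, and at most $3\delta$ at $v'$. Hence $(y-x)(v)\ge-(4d+2)\delta$.

Thus $\bar n((4d+4)\delta,\delta)=O(\delta^{-d/2})$. By (17), uniform error $R$ is reached deterministically with $O(R^{-d/2}\ln^{d/2+3}(1/R))$ inexact values. Up to logarithms, this is the order $N^{-2/d}$ suggested in [1, (9)]. Deterministic passive algorithms achieve only $N^{-1/d}$ on the full class [1, 18].
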